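# Energy Minimization for Malleable Real-Time Tasks with Homogeneous Frequencies: Tight Bounds for Processor/Frequency Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast one can choose the frequency and the number of active cores that minimize the power of a parallel real-time system. The system has $n$ implicit-deadline sporadic malleable tasks with sub-linear, work-limited speedups, and at most $m$ cores sharing one frequency. Fisher, Goossens, Hettiarachchi and Paolillo solved this problem in $O(mn^2\log^2 m)$ time. Assuming random access to the input and unit-cost arithmetic and rounding, we solve it in $O(n\log(2+m/n))$ time for every non-decreasing, jointly convex power function. For $n\ge2$ this is optimal, even among randomized algorithms. For per-core polynomial power functions such as $kf^3$, the complexity is $\Theta(n+m)$. For black-box non-decreasing power functions and deterministic algorithms without rounding, it is $\Theta(n+m\log(1+\min\{n,m\}))$.

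## I. Introduction

A multicore platform can meet the same deadlines with a few fast cores or with many slow ones. Slow cores draw less power, but a job spread over many of them loses part of their capacity to synchronization. Frequency and core count must therefore be chosen together, and the choice must be revised whenever the workload changes. Fisher et al. [1] showed that the best choice for malleable tasks can be computed in polynomial time. In this paper, we find the asymptotic cost of that computation.

The table lists our bounds for $n$ tasks, $m$ cores and the task model of [1]. Here $P(f,k)$ is the power of $k$ cores at frequency $f$, always non-decreasing in $f$. We write $T=n+\min\{n,m\}\log m$ for the running time of the algorithm of Sanders and Speck [5], the fastest earlier method known to us.

| Problem | In [1] | Using [5] | This paper |
|---|---|---|---|
| Minimum frequency on $m$ cores | $O(n^2\log^2m)$ | $O(T)$ | $\Theta(n\log(2+m/n))$ |
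| Selection, $P$ jointly convex | $O(mn^2\log^2m)$ | $O(T\log m)$ | $\Theta(n\log(2+m/n))$ |
| Selection, $P$ per-core polynomial | $O(mn^2\log^2m)$ | $O(Tm)$ | $\Theta(n+m)$ |
| Selection, $P$ a black box | $O(mn^2\log^2m)$ | $O(Tm)$ | $\Theta(n+m\log(1+\min\{n,m\}))$ |

All our algorithms are deterministic and exact. The first three use rounding. Their lower bounds count only the input values read, allow randomization, and require $n\ge2$ in the first two rows. The last row concerns deterministic algorithms without rounding. The second row is our main result.

## II. Related Work

Collette, Cucu and Goossens [3] gave an exact feasibility test and an optimal scheduler for work-limited malleable tasks. Fisher et al. [1] added the choice of frequency and core count; a later version of that study is [2]. On a fixed number of cores, the minimum frequency equals the optimal makespan of malleable jobs whose sizes are the task utilizations. For concave speedups, this makespan problem was solved by Błażewicz et al. [4], and then in $O(T)$ time by Sanders and Speck [5]. The third column of the table uses their algorithm inside a binary search or an enumeration over the core count. The same authors also treat energy when jobs have their own frequencies [6], which is a different model.

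Our bound for a fixed core count is a short step from two classical tools: selection in sorted lists with decreasing stride [7], [8], and prune-and-search [9]. A binary search around it would cost an extra logarithmic factor. The main new step removes that factor by sharing one refinement of the stride among all the core counts examined. The idea of either shrinking an interval or increasing the precision also appears in convex bandit optimization [10].

## III. Models

### A. Parallel Job and Task Model

The system is $\tau=\{\tau_1,\dots,\tau_n\}$. Task $\tau_i$ releases jobs at least $p_i$ time units apart. Each job needs at most $e_i$ units of work and is due $p_i$ time units after its release. The utilization is $u_i=e_i/p_i>0$.

Jobs are *malleable*: the scheduler may change the number of cores of a job at any instant. On $k$ cores at frequency $f$, a job of $\tau_i$ progresses at rate $f\gamma_{i,k}$, with $\gamma_{i,0}=0$. We keep the two restrictions of [1].

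- *Sub-linear speedup ratio:* $\gamma_{i,k}$ strictly increases and $\gamma_{i,k}/k$ strictly decreases with $k$.
- *Work-limited parallelism:* the increments $\gamma_{i,k+1}-\gamma_{i,k}$ are non-increasing.

Both hold whenever the increments are positive and non-increasing and the first exceeds the second.

### B. Power/Processor Model

A number $\ell\in\{1,\dots,m\}$ of cores is activated before runtime, and they share a frequency $f>0$. The power $P(f,\ell)$ is non-decreasing in $f$. The *selection problem* asks for a pair $(f,\ell)$ of least power on which $\tau$ is feasible.

**Definition 1.** The function $P$ is *jointly convex* if it is convex on $(0,\infty)\times[1,m]$. It is *per-core polynomial* if $P(f,k)=k\,\pi(f)+\beta$, where $\beta$ is a constant and $\pi$ is a polynomial with non-negative coefficients and degree at most a fixed integer $\alpha\ge1$.

The hypothesis of [1] is that $P$ is non-decreasing and convex. The common model $kf^3$ is convex in each argument but not jointly, so we cover both readings.

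### C. Scheduling Algorithm

We work with the clock period $x=1/f$. Put $a_{i,k}=\gamma_{i,k}/u_i$, and continue this sequence beyond $k=m$ by repeating its last increment. The numbers $a_{i,k}$ with $k\ge1$ are the *breakpoints*.

**Definition 2.** Let $M_i:[0,\infty)\to[0,\infty)$ be the piecewise linear interpolation of $M_i(a_{i,k})=k$. Let
$$M=\sum_{i=1}^nM_i,\qquad X=M^{-1},\qquad f_\ell=1/X(\ell).$$

The functions $M_i$ and $M$ are convex, strictly increasing and zero at zero. Hence $X$ is concave and strictly increasing. The known feasibility test reads as follows.

**Theorem 1** ([3]; [1, Theorem 2]). *For $\ell\le m$, the system is feasible on $\ell$ cores at frequency $f$ if and only if $M(1/f)\le\ell$.*

When the test holds, the canonical schedule of [3] meets all deadlines by giving $\tau_i$ an average of $M_i(1/f)$ cores. Thus $f_\ell$ is the minimum frequency on $\ell$ cores. With
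$$Q(x,y)=P(1/x,y),\qquad g(y)=Q(X(y),y),$$
the selection problem is to minimize $g$ over $\{1,\dots,m\}$. Note that $Q$ is non-increasing in $x$.

### D. Computation Model

As in the analysis of [1], reading one $u_i$ or $\gamma_{i,k}$, an arithmetic operation, a comparison, and an evaluation of $P$ each cost one step. We evaluate $P$ only at integer core counts. Unless we say otherwise, we also allow *rounding*: taking, in one step, the integer part of a number bounded by a polynomial in $m$. Without rounding, real values affect control flow and integer registers only through comparisons. We write $t^+=\max\{t,0\}$.

## IV. Sufficiency of a Constant Frequency

The following property is stated in [1], after Ishihara and Yasuura [11], and proved there for cubic power. We include a general proof, since it shows that our constant-frequency solutions are also optimal in the worst case against dynamic ones.

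**Property 1.** *Let $P(\cdot,\ell)$ be convex. Suppose that every task releases a job of size $e_i$ at times $0,p_i,2p_i,\dots$. Any schedule on $\ell$ cores that meets all deadlines, with a time-varying common frequency, has long-run average power at least $P(f_\ell,\ell)$.*

*Proof.* Fix a horizon $H>\max_i p_i$ and let $\rho=1-\max_ip_i/H$. Let $\bar f$ be the average frequency on $[0,H]$. Let $y_i$ be the frequency-weighted average number of cores of $\tau_i$, so that $\sum_iy_i\le\ell$.

Write $\gamma_i(\cdot)$ for the linear interpolation of the speedups. By Jensen's inequality, $\tau_i$ receives at most $H\bar f\gamma_i(y_i)$ work. It needs at least $H\rho u_i$. Therefore $M_i(\rho/\bar f)\le y_i$, and summing gives $\bar f\ge\rho f_\ell$. By Jensen's inequality again, the average power is at least $P(\rho f_\ell,\ell)$. Let $H\to\infty$. ∎

## V. Optimal Processor/Frequency-Selection Algorithm

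We first construct a linear-time routine that locates a point on the graph of $M$ to a prescribed precision. We use it to compute $f_\ell$, and then to solve the selection problem for jointly convex power. The last subsection handles the other power functions.

### A. Background

**Property 2** ([7]; [8, Theorem 4.1]). *Given $n$ sorted lists with constant-time access, their $r$ smallest elements can be found deterministically in $O(n+r)$ time.*

A *hinge form* is an expression
$$F(x)=A+Bx+\sum_{j=1}^r w_j(x-z_j)^+,\qquad B>0,\quad w_j\ge0.$$
The hinges $z_j$ need not be sorted. The next property is standard prune-and-search [9].

**Property 3.** *Given a hinge form and $y$, one can compute $F^{-1}(y)$ in $O(r+1)$ time.*

*Proof.* Evaluate $F$ at the median hinge $z$. If $F(z)\le y$, absorb the terms with $z_j\le z$ into the affine part. Otherwise discard the terms with $z_j\ge z$. This takes linear time, preserves the solution, and removes at least half of the hinges. Repeat until $F$ is affine. ∎

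The number of breakpoints in $[0,x]$, counted with multiplicity, is $N(x)=\sum_i\lfloor M_i(x)\rfloor$. Hence
$$M(x)-n<N(x)\le M(x).\tag{1}$$

### B. Feasibility criteria with variable precision

Fix an integer *stride* $s\ge1$. For $j\ge0$, let $\Lambda_{i,j}$ be the affine function through $(a_{i,js},\,js)$ and $(a_{i,(j+1)s},\,(j+1)s)$. On $[0,\infty)$, the function $M_i^s=\max_j\Lambda_{i,j}$ interpolates $M_i$ at every $s$-th breakpoint. We have
$$M_i\le M_i^s\le M_i+s-1.\tag{2}$$
The first inequality follows from convexity. It suffices to check the second at the breakpoints. If $js<k\le(j+1)s$, then $M_i^s(a_{i,k})\le(j+1)s\le k+s-1$.

**Definition 3.** A *minorant* is a family of affine functions $L_1,\dots,L_n$ of positive slope with $L_i\le M_i$ on $[0,\infty)$. We write $L$ both for the family and for its sum. The *initial minorant* is $L_i(x)=x/a_{i,1}$.

A minorant tells us where to start reading each speedup vector.

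> **Algorithm 1:** $\mathsf{refine}(c,s,x_0,L)$
>
> 1. Set $j_i\leftarrow\lfloor\min\{c,L_i(x_0)^+\}/s\rfloor$ for all $i$, and $r\leftarrow(\lceil c/s\rceil-\sum_ij_i)^+$.
> 2. Select the $r$ smallest elements of the $n$ lists $(a_{i,(j_i+1)s},a_{i,(j_i+2)s},\dots)$. Let $j_i'$ be $j_i$ plus the number selected from list $i$.
> 3. Let $F=\sum_i\max_{j_i\le j\le j_i'}\Lambda_{i,j}$, and set $x\leftarrow\max\{x_0,F^{-1}(c)\}$.
> 4. For each $i$, set $L_i'\leftarrow\Lambda_{i,j}-(s-1)$, where $j$ attains the $i$-th maximum of Step 3 at $x$.
> 5. Return $(x,L')$.

**Property 4.** *Let $c\in\{1,\dots,m\}$ and $x_0\ge0$. Let $L$ be a minorant with $L(x_0)\ge c-8ns$. In $O(n)$ time, Algorithm 1 returns a positive $x\ge x_0$ and a minorant $L'$ such that:*

*(i) $L'(x)\ge c-n(s-1)$;*

*(ii) if $x>x_0$, then $M(x)\le c$.*

*Proof.* If some $L_i(x_0)\ge c$, then $r\le1$. Otherwise $s\sum_ij_i>L(x_0)-ns\ge c-9ns$, so $r\le9n$. The function $F$ has a hinge form with affine part $\sum_i\Lambda_{i,j_i}$ and one hinge per selected element. Properties 2 and 3 give the time bound.

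By (2), $L'$ is a minorant. Since $F(x)\ge c$, claim (i) holds. Since $F(0)\le\sum_iM_i^s(0)=0$, we also have $x>0$.

For (ii), let $z$ be the smallest unselected element of the lists, and let $z'=\max\{x_0,z\}$. We have $j_is\le M_i(x_0)$, so $a_{i,j_is}\le x_0$. Every selected element is at most $z$. Thus $a_{i,j_i's}\le z'$ for all $i$, and
$$F(z')\ge s\sum_ij_i'\ge c.$$
If $x>x_0$, then $F(x)=c$, so $x_0<x\le z'$ and $z'=z$. Consequently $a_{i,j_is}\le x\le a_{i,(j_i'+1)s}$ for every $i$. This gives $\sum_iM_i^s(x)=F(x)=c$, and (2) yields $M(x)\le c$. ∎

### C. Minimum optimal frequency

**Theorem 2.** *For each $\ell\in\{1,\dots,m\}$, the frequency $f_\ell$ and all the shares $M_i(X(\ell))$ can be computed in $O(n\log(2+\ell/n))$ time.*

*Proof.* Let $s$ be the least of $1,2,4,\dots$ with $ns\ge\ell$. Start with $x=0$ and the initial minorant. Apply $(x,L)\leftarrow\mathsf{refine}(\ell,s,x,L)$ for the successive strides $s,s/2,\dots,1$.

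The hypothesis of Property 4 holds at the first call by the choice of $s$, and at later calls by (i). By (ii), $M(x)\le\ell$ throughout. After the last call,
$$\ell\le L(x)\le M(x)\le\ell.$$
So $x=X(\ell)$, and $L_i(x)=M_i(x)$ for all $i$. ∎

### D. Algorithm Description

In Subsections D–F, $P$ is jointly convex. Then $Q$ is convex, because $1/x$ is convex and $P$ is non-decreasing in $f$. The function $g$ is convex too, because $X$ is concave and $Q$ is non-increasing in $x$.

The algorithm keeps a window $[lo,hi]$ of core counts, a stride $s$ and a minorant $L$. It also keeps the least power $\bar P$ achieved so far, with its core count $\bar\ell$.

Each round calls $\mathsf{refine}$ once, near the middle of the window. The resulting minorant bounds $g$ from below near the two quartiles. If either bound reaches $\bar P$, the window shrinks. Otherwise, convexity will show that the new minorant is accurate wherever an improvement remains possible, so the stride can be halved.

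> **Algorithm 2:** $\mathsf{optimalSelection}(\tau,m,P)$
>
> 1. Set $lo\leftarrow1$, $hi\leftarrow m$, $\bar\ell\leftarrow m$ and $\bar P\leftarrow g(m)$, using Theorem 2. Let $L$ be the initial minorant, and $s$ the least of $1,2,4,\dots$ with $ns\ge m$.
> 2. While $W=hi-lo\ge16n$:
>    - (a) Set $h\leftarrow\lfloor W/4\rfloor$ and $c\leftarrow\lfloor(lo+hi)/2\rfloor$. If $|c-\bar\ell|=h$, increase $c$ by one.
>    - (b) Set $x_0\leftarrow\max\{0,L^{-1}(c-8ns)\}$ and $(x,L')\leftarrow\mathsf{refine}(c,s,x_0,L)$.
>    - (c) If $x>x_0$ and $Q(x,c)<\bar P$, set $\bar\ell\leftarrow c$ and $\bar P\leftarrow Q(x,c)$.
>    - (d) If $Q(L'^{-1}(t),t)\ge\bar P$ for some $t\in\{c-h,c+h\}$, choose one such $t$. Set $hi\leftarrow t$ if $\bar\ell<t$, and $lo\leftarrow t$ otherwise.
>    - (e) If there is no such $t$, set $L\leftarrow L'$ and $s\leftarrow s/2$.
> 3. Find an integer $\ell$ minimizing $g$ on $[lo,hi]$, using Property 6.
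> 4. Return the better of $(f_\ell,\ell)$ and $(f_{\bar\ell},\bar\ell)$.

### E. An Example

To illustrate the notation, take the three-core system of [1]. Its utilizations are $3/2$ and $3/4$, and its speedup vectors are $(1,1.5,2)$ and $(1,1.2,1.3)$. The breakpoints are $(2/3,1,4/3)$ and $(4/3,8/5,26/15)$. On $[0,4/3]$,
$$M(x)=\tfrac94x+\tfrac32\left(x-\tfrac23\right)^+.$$
For $\ell=3$, the call with stride $2$ returns $x=12/13$, and the call with stride $1$ returns $x=16/15$. So $f_3=0.9375$, as in [1]. Likewise $f_1=9/4$ and $f_2=5/4$.

For $P(f,k)=f^3+2k$, the values of $g$ are about $13.39$, $5.95$ and $6.82$. The window is already short, so Step 3 applies directly and selects two cores.

### F. Proof of Correctness

**Property 5.** *The following statements hold initially and after each round of Step 2.*

*(I1) $g(\bar\ell)\le\bar P$.*

*(I2) Every $\ell\in\{1,\dots,m\}$ with $g(\ell)<\bar P$ lies in $[lo,hi]$.*

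*(I3) If $x'>0$, $y\in[lo,hi]$ and $Q(x',y)<\bar P$, then $y-L(x')<8ns$.*

*Moreover, each round either reduces $W$ to at most $13W/16$, or has $s\ge2$ and halves $s$.*

*Proof.* Initially (I1) and (I2) are immediate, and (I3) holds because $y-L(x')<m\le ns$. Statements (I2) and (I3) survive any decrease of $\bar P$, and (I3) survives any shrinking of the window.

Consider a round. The point $c$ is within distance $1$ of the middle of the window, and $W\ge16$. Hence $c\pm h\in[lo,hi]$, and
$$|y-c|\le W/2+1\le3h\qquad\text{for all }y\in[lo,hi].\tag{3}$$
The call in (b) satisfies the hypothesis of Property 4 by the choice of $x_0$. If (c) makes an update, then $x\le X(c)$ by Property 4(ii). So $g(c)\le Q(x,c)$, and (I1) is preserved.

We claim that after (c),
$$Q(x,c)\ge\bar P.\tag{4}$$
This is clear if $x>x_0$. If $x=x_0$, then $x_0>0$, so $c-L(x_0)=8ns$. Then (4) follows from (I3).

*Case 1: (d) finds a value $t$.* Since $L'\le M$, we have $L'^{-1}(t)\ge X(t)>0$. Therefore
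$$g(t)\ge Q(L'^{-1}(t),t)\ge\bar P.$$
Also $t\ne\bar\ell$: step (a) ensures this for the old value of $\bar\ell$, and the only possible new value is $c$.

Suppose that $g(\ell)<\bar P$ and that $t$ lies strictly between $\ell$ and $\bar\ell$. Convexity and (I1) would give $g(t)<\bar P$, a contradiction. So the cut preserves (I2). The new width is at most $W/2+1+W/4\le13W/16$.

*Case 2: (e) applies.* The two points $A_\pm=(L'^{-1}(c\pm h),\,c\pm h)$ satisfy $Q(A_\pm)<\bar P$. Define the affine function
$$D(x',y)=y-L'(x'),$$
which vanishes at $A_+$ and $A_-$.

By (4) and monotonicity, any point $(x',c)$ with $Q(x',c)<\bar P$ has $x'>x$. Property 4(i) then gives
$$D(x',c)<D(x,c)\le n(s-1).\tag{5}$$

Now let $Z=(x',y)$ be any point with $x'>0$, $y\in[lo,hi]$ and $Q(Z)<\bar P$. Let $A=A_+$ if $y\le c$, and $A=A_-$ otherwise. Put
$$\theta=\frac{h}{h+|y-c|},\qquad Z'=\theta Z+(1-\theta)A.$$
By (3), $\theta\ge1/4$. The second coordinate of $Z'$ is $c$, and $Q(Z')<\bar P$ by convexity. Applying (5) to $Z'$ gives $\theta D(Z)=D(Z')<n(s-1)$. Hence
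$$D(Z)<4n(s-1).\tag{6}$$
Taking $Z=A_-$ in (6) shows that $s\ge2$. Since $4n(s-1)<8n(s/2)$, inequality (6) is (I3) for the new minorant and stride. ∎

**Property 6.** *If $hi-lo<16n$, an integer minimizer of $g$ on $[lo,hi]$ can be found in $O(n\log(2+m/n))$ time.*

*Proof.* Apply Theorem 2 to $lo$ and $hi$. By (1), fewer than $17n$ breakpoints lie strictly between $X(lo)$ and $X(hi)$. List them by scanning each sequence from index $\lfloor M_i(X(lo))\rfloor+1$. In $O(n)$ time, this gives a hinge form equal to $M$ on $[X(lo),X(hi)]$.

While $lo<hi$, perform the following steps.

1. If hinges remain, let $z$ be their median and let $c=\lfloor M(z)\rfloor$. Otherwise let $c=\lfloor(lo+hi)/2\rfloor$. In both cases $lo\le c<hi$.
2. Compute $X(c)$ and $X(c+1)$ by Property 3.
3. Keep $[lo,c]$ if $g(c)\le g(c+1)$, and keep $[c+1,hi]$ otherwise.
4. Absorb the hinges at or below the new $X(lo)$, and discard those at or above the new $X(hi)$.

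Convexity ensures that a minimizer is kept. Since $X(c)\le z<X(c+1)$, an iteration with hinges removes at least half of them. Those iterations cost $O(n)$ in total. The remaining $O(\log(2n))$ iterations cost $O(1)$ each. ∎

**Theorem 3.** *If $P$ is jointly convex and non-decreasing in $f$, Algorithm 2 solves the selection problem in $O(n\log(2+m/n))$ time. With a preliminary search, the time is $O(n\log(2+\ell^*/n))$, where $\ell^*$ is the smallest optimal number of cores.*

*Proof.* If some core count has power below the final $\bar P$, then by (I2) an optimal one lies in the window, and Step 3 finds one. Otherwise $\bar\ell$ is optimal by (I1).

By Property 5, there are $O(\log(2+m/n))$ rounds of each of the two kinds. Each costs $O(n)$ by Property 4. Theorem 2 and Property 6 cover the other steps.

For the second bound we use repeated squaring, as in [12]. For $j=0,1,\dots$, let $m_j=\min\{m,n2^{2^j}\}$. Stop at the first $j$ for which $m_j=m$ or $g(m_j)\le g(m_j+1)$. By convexity $\ell^*\le m_j$, so we may run Algorithm 2 with $m_j$ in place of $m$. The total cost is $O(n2^j)$. If $j\ge1$, then $\ell^*>m_{j-1}=n2^{2^{j-1}}$, so $2^j<2\log_2(\ell^*/n)$. ∎

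### G. Power functions that are not jointly convex

Without joint convexity, $g$ can have many local minima.

**Theorem 4.**

*(a) All of $f_1,\dots,f_m$ can be computed without rounding in $O(n+m\log(1+\min\{n,m\}))$ time. This solves the selection problem for every $P$ that is non-decreasing in $f$.*

*(b) If $P$ is per-core polynomial, the selection problem can be solved, with rounding, in $O(n+m)$ time.*

*Proof.* Select the $m$ smallest breakpoints in $O(n+m)$ time. By (1), they include all breakpoints up to $X(m)$. They therefore give a hinge form $F$ equal to $M$ on $[0,X(m)]$.

(a) The selected breakpoints form at most $\min\{n,m\}$ sorted runs. Merge the runs. One left-to-right sweep of $F$ then yields $X(1),\dots,X(m)$.

(b) Compute $X(m)$ by Property 3, and discard the hinges above it. Put $\varepsilon=1/(2\alpha m)$ and $\omega=\varepsilon X(m)/m$. By concavity, $\omega\le\varepsilon X(1)$.

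Suppose that $\ell\ge2$ and $X(\ell)-X(\ell-1)\le\omega$. Then $f_{\ell-1}\le(1+\varepsilon)f_\ell$. Since $(1+\varepsilon)^\alpha\le1+1/m$,
$$(\ell-1)\,\pi(f_{\ell-1})\le(\ell-1)(1+1/m)\,\pi(f_\ell)\le\ell\,\pi(f_\ell).$$
Thus $g(\ell-1)\le g(\ell)$. The gaps of $X$ are non-increasing, so the same holds for every larger $\ell$. It is therefore enough to compute $X(1),X(2),\dots$ until two consecutive values differ by at most $\omega$, or until $X(m)$ is reached.

Group the hinges into cells $[j\omega,(j+1)\omega)$. The cell indices are at most $2\alpha m^2$, so radix sort orders the groups in $O(m)$ time. Prefix sums then give, in $O(m)$ time, the value of $F$ at both ends of every non-empty cell. They also give the affine contribution of all hinges before each such end.

Sweep these values to locate $X(1),X(2),\dots$ in turn. Outside the non-empty cells, computing $X(\ell)$ takes constant time. Inside a cell, Property 3 takes time linear in the number of hinges of that cell. By the stopping rule, each cell contains at most two of the computed values. The sweep therefore costs $O(m)$. ∎

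## VI. Lower Bounds

We now show that these running times cannot be improved. We specify instances by their breakpoints, taking $u_i=1/a_{i,1}$ and $\gamma_{i,k}=a_{i,k}/a_{i,1}$. All of them satisfy both restrictions of Section III-A.

### A. Number of input values read

**Theorem 5.** *Consider a randomized algorithm that, on every instance, returns an optimal pair with probability at least $2/3$. Whatever other computation it performs, the number of input values it reads in the worst case is:*

*(a) $\Omega(n\log(2+m/n))$ if $P(f,k)=f^3$ and $n\ge2$;*

*(b) $\Omega(n+m)$ if $P(f,k)=kf^3$.*

*Bound (a) also holds for computing $f_m$.*

*Proof.* Let $q$ be the worst-case number of reads.

*A common bound.* Start with $n$ identical tasks and double the utilization of one of them, chosen uniformly. Every $f_\ell$ strictly increases, so for either power function no pair is optimal for both instances. A run on the original instance reads the changed value with probability at most $q/n$. Hence $q\ge n/3$.

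*Part (b).* Let $u_1=1$ and $\gamma_{1,k}=k^{1/3}$. With this task alone, $g(\ell)=1$ for all $\ell$. Choose $k^*$ uniformly in $\{2,\dots,m\}$ and raise $\gamma_{1,k^*}$ slightly, preserving strict monotonicity and strict concavity. Then $k^*$ is the unique optimal core count. By continuity, this remains true for all $k^*$ after adding $n-1$ fixed tasks of sufficiently small utilization.

Until it reads $\gamma_{1,k^*}$, the algorithm sees the unmodified values. It therefore succeeds with probability at most $(q+1)/(m-1)$. Together with the common bound, this proves (b).

*Part (a).* The only optimal pair is $(f_m,m)$. By the common bound we may assume $m\ge3n$. Let $K=2^b$ be the largest power of two with $n(K+1)\le m$. Then $b\ge1$ and $b=\Omega(\log(2+m/n))$.

For a $b$-bit integer $z$, let $z^{(j)}$ be $z$ with all but its $j$ leading bits set to zero. For $k\ge0$, define
$$\phi_z(k)=\max_{1\le j\le b}K^{-j}\,(z^{(j)}-k)^+.$$
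This function is convex and non-increasing, with values in $[0,1)$. It vanishes for $k\ge z$, and $\phi_z(z-1)\ge K^{-b}$ when $z\ge1$.

If $k<z$ is an integer whose bits first differ from those of $z$ at position $j$, then
$$\phi_z(k)=K^{-j}(z^{(j)}-k).\tag{7}$$
Indeed, the earlier terms vanish, this term is at least $K^{-j}$, and the later terms are less than $K^{-j}$.

Choose $z_1,\dots,z_{n-1}$ independently and uniformly in $\{0,\dots,K-1\}$, and let $\eta=K^{-b}/(2nm)$. Set $a_{i,1}=4$ for all $i$. For $2\le k\le m$, set
$$a_{i,k}=6+\eta k-\phi_{z_i}(k-2)\quad(i<n),\qquad a_{n,k}=6+\eta(k-m).$$
For $i<n$, the first increment is $4$ and the second lies in $(1+2\eta,\,2+2\eta]$. The others are non-increasing and lie in $[\eta,1+\eta)$. For $i=n$, the increments are $4$, then a number in $(1,2]$, then $\eta$ repeatedly. So the instance is admissible.

We first show that $f_m$ determines $S=\sum_{i<n}(z_i+2)$. Let $x\in[6-\eta m,6]$ and $i<n$. Then
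$$0<a_{i,z_i+2}-x\le2\eta m=K^{-b}/n,\qquad a_{i,z_i+2}-a_{i,z_i+1}\ge K^{-b}.$$
Thus $z_i+2-1/n\le M_i(x)<z_i+2$. Summing over the tasks gives
$$S+k-1<M(a_{n,k})<S+k\qquad(2\le k\le m).$$
Since $2\le S\le m-3$, it follows that $a_{n,m-S}<X(m)<a_{n,m-S+1}$. These intervals are disjoint for distinct $S$. In particular, a correct answer determines the parity of $S$.

It remains to bound what one read reveals. We use the usual argument for prefix queries; compare [13]. Only the values $\gamma_{i,k+2}$ with $i<n$ and $0\le k<K$ depend on the random choices. When such a value is read, disclose the bits of $z_i$ up to and including the first that differs from $k$, or all bits if none differs. By (7), and because $\phi_z(k)=0$ for $k\ge z$, these bits determine the value.

Undisclosed bits remain independent and uniform. Each newly disclosed bit differs from that of $k$ with probability $1/2$. So a read discloses at most two new bits in expectation, given the past.

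Let $E$ be the event that all $(n-1)b$ bits are disclosed. By Markov's inequality, $\Pr[E]\le2q/((n-1)b)$. Outside $E$, the last bit of some $z_i$ is hidden, so the parity of $S$ is uniform given everything seen. Therefore $2/3\le1/2+\Pr[E]/2$, which gives $q\ge(n-1)b/6$. ∎

### B. Arbitrary non-decreasing power functions

**Theorem 6.** *Suppose that a deterministic algorithm without rounding solves the selection problem for every black-box $P$ that is non-decreasing in both arguments. Then its worst-case time is $\Omega(n+m\log(1+\min\{n,m\}))$.*

*Proof.* Let $\nu=\min\{n,\lfloor m/2\rfloor\}$. By Theorem 5(b), it suffices to prove the bound $\Omega(m\log\nu)$ when $\nu\ge2$.

*The algorithm must compute every $f_\ell$.* For a given task system, use
$$P(f,\ell)=1+\operatorname{sign}(f-f_\ell).$$
This function is non-decreasing in both arguments, because $f_1>\dots>f_m$. Its optimal pairs are exactly the pairs $(f_\ell,\ell)$.

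Suppose that one of them is neither evaluated nor returned. Raise the threshold $f_\ell$ in the definition of $P$ very slightly, for that $\ell$ only. This preserves monotonicity and all answers received, but makes $\ell$ the unique optimal core count. The returned pair is then wrong. So every pair $(f_\ell,\ell)$ is either evaluated, with answer $1$, or returned.

For these power functions, each step has at most three outcomes. Along a fixed sequence of outcomes, every computed real is a fixed rational function of the $a_{i,k}$. Thus the sequence of outcomes determines, for every $\ell$, a rational function whose value is $f_\ell$.

*Many instances.* Take any word $w\in\{1,\dots,\nu\}^{m-\nu+1}$, and extend it so that each letter occurs exactly $m$ times. Put $x_t=1-\nu^{-t}$. For $i\le\nu$, set $a_{i,k}=x_t$, where $t$ is the position of the $k$-th occurrence of $i$. Since $x_0=0$ and $\nu\ge2$, each sequence has positive, strictly decreasing increments.

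Fix $1\le t\le m-\nu+2$, and let $\kappa_i(t)$ count the occurrences of $i$ in the first $t$ positions. For $i=w_t$ we have $M_i(x_t)=\kappa_i(t)$. Any other letter $i$ has a previous position $t'<t$ (take $t'=0$ if there is none) and a next position $t''>t$. Then
$$M_i(x_t)=\kappa_i(t)+1-\frac{\nu^{-t}-\nu^{-t''}}{\nu^{-t'}-\nu^{-t''}},$$
and the fraction lies in $(0,1/\nu)$. Summing gives
$$t+\nu-2<M(x_t)<t+\nu-1.$$
Consequently,
$$x_t<X(t+\nu-1)<x_{t+1}\qquad(1\le t\le m-\nu+1).\tag{8}$$

Add $n-\nu$ tasks with strictly concave speedups and utilizations small enough to preserve (8). Then perturb all the $a_{i,k}$ with $1\le k\le m$, so that they are algebraically independent over the field generated by the constants of the algorithm. A sufficiently small perturbation preserves all the strict inequalities.

*Different words give different computations.* Let $\ell=t+\nu-1$ and $i\le\nu$. By (8), $X(\ell)$ lies strictly between $a_{i,\kappa_i(t)}$ and $a_{i,\kappa_i(t)+1}$. Near the instance, $X(\ell)$ is therefore a rational function of the breakpoints, obtained by solving one linear equation. It strictly increases with $a_{i,\kappa_i(t)+1}$ and involves no later breakpoint of $\tau_i$. So this rational function determines $\kappa_i(t)$.

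By algebraic independence, its reciprocal is identical to the rational function that the computation provides for $f_\ell$. The sequence of outcomes thus determines all the $\kappa_i(t)$, and hence $w$. If the algorithm takes at most $q$ steps, then $3^q\ge\nu^{m-\nu+1}$. This gives $q\ge(m/2)\log_3\nu$. ∎

## VII. Conclusions

For malleable tasks with sub-linear, work-limited speedups and non-decreasing, jointly convex power, choosing the core count together with the frequency is asymptotically no harder than finding the frequency alone. For $n\ge2$, both problems take $\Theta(n\log(2+m/n))$ time in the unit-cost model with rounding. This is linear whenever $m=O(n)$. Joint convexity matters: already for $kf^3$, the complexity becomes $\Theta(n+m)$.

We leave open whether Theorems 3 and 4(b) hold without rounding, and whether rounding can beat the bound of Theorem 6. Tight bounds for cores with independent frequencies are a further question.
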